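# Blind Spots Are Interventions: What Conditional Means and Quantiles Identify in Causal Discovery

Claude

*Autonomous unpublished manuscript*

## Abstract

Tests based on a few conditional features, such as the mean or a grid of quantiles, are regarded as weak substitutes for a full conditional independence test. The best hope has been to recover the CPDAG, assuming that no dependence falls in their blind spot. We show that conditional features identify more than conditional independence does, and we determine exactly how much more. (i) For generic mechanisms, any single feature queried in both directions recovers the CPDAG, including edges that leave that feature unchanged. (ii) Suppose the features of some unknown set $I$ of nodes obey equations, for example by ignoring a parent or by being additive or parametric. Then the observational law generically identifies the interventional essential graph with targets $I$, and no method can identify more. The feature functions may be fixed arbitrarily within these restrictions, and no independence of noise is assumed. (iii) For conditional mean independence on mixed-type data, we give a sound and complete separation criterion. (iv) With hidden variables, we characterise when two graphs imply the same conditional and mean independences, and we decide this in polynomial time. All results concern population laws.

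## 1 Introduction

A constraint-based algorithm sees a distribution only through its independence queries. In practice these are often answered by regression, which reports whether one feature of $Y$ changes with $X$. If $X$ acts only on the scale or the tail of $Y$, the regression of $Y$ on $X$ is flat and the edge appears to be absent.

Averin, Moysiadis and Katakis (2026) respond by enlarging the feature set. Their test, GFCM, combines mean, scale and quantile residuals. They show that PC with this test finds the CPDAG under $\Phi$-faithfulness, the assumption that every $d$-connection registers in one of its residual products. They leave open how the identified graph changes with the grid of quantile levels. They also observe that a pure scale edge gives a signal in only one of the two orientations of their statistic. They call this failure mode F1 and remove it by pooling the orientations.

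Our starting point is that F1 carries causal information. A mechanism can keep the mean of an effect constant in its cause. The regression of the cause on the effect, however, combines two mechanisms through Bayes' rule, and it is flat only by coincidence. A blind spot therefore does not hide the edge, and it reveals the edge's direction. The same holds for every equation that a feature might obey, and the resulting information has an exact graphical description.

**Contributions.**

1. **One feature finds every edge** (Theorem 1). Generically, the conditional mean alone, or a single conditional quantile, determines the CPDAG. This includes all pure scale and shape edges.

2. **A restriction is worth exactly one intervention** (Theorem 2). A node whose features obey an equation reveals the same orientations as an experiment on that node. The set of such nodes is learned from the law. As a special case, we determine what each quantile grid identifies.

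3. **Separation** (Theorem 3). We give the analogue of $d$-separation for conditional mean independence and prove it sound and complete.

4. **Hidden variables** (Theorem 4). We characterise the corresponding equivalence of graphs with arbitrary hidden variables. It can certify a causal effect among three variables that satisfy no conditional independence.

Section 2 fixes notation, Section 3 gives the model and the algorithm, and Section 4 gives the theory. Section 5 contains examples. Sections 6 and 7 cover earlier work and limitations. The longer proofs are in the appendix.

## 2 Preliminaries

**Graphs.** Let $G$ be a DAG on a finite set $V$. Write $\mathrm{pa}(v)$ for the parents of $v$, $\mathrm{fa}(v)=\mathrm{pa}(v)\cup\{v\}$, and $\mathrm{An}(S)$ for $S$ together with its ancestors. A law *factorises* over $G$ if its density is $\prod_v k_v(x_v\mid x_{\mathrm{pa}(v)})$. The conditional densities $k_v$ are its *mechanisms*. For such a law, $d$-separation implies conditional independence.

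We use three standard equivalent descriptions of $d$-connection between $x,y\notin C$ given $C$:

- some path joins them with its colliders in $\mathrm{An}(C)$ and its non-colliders outside $C$;
- some walk joins them with its colliders in $C$ and its non-colliders outside $C$;
- some path avoiding $C$ joins them in the moral graph of $\mathrm{An}(C\cup\{x,y\})$ (Lauritzen et al., 1990).

Paths and walks of the first two kinds are called *open*.

**Interventional essential graphs.** For $I\subseteq V$, write $G'\sim_I G$ if the two DAGs have the same skeleton, the same v-structures and the same parents at every $v\in I$. Let $\mathcal E_I(G)$ be the skeleton with those edges directed on which all $G'\sim_I G$ agree. This is the essential graph for observational data together with a separate intervention on each node of $I$ (Hauser and Bühlmann, 2012). The CPDAG is $\mathcal E_\emptyset(G)$.

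Suppose we know the skeleton, the v-structures and some further orientations of $G$. Then the four rules of Meek (1995a) direct exactly the edges common to all DAGs consistent with this knowledge.

**Features.** Fix a finite list $T=(T_1,\dots,T_m)$ of features of a law on $\mathbb R$, chosen from the table below. The mean is included whenever a centred feature is.

| Feature | Residual |
|---|---|
| mean $\mu$ | $y-\mu$ |
| absolute deviation $s$ | $\lvert y-\mu\rvert-s$ |
| central moment $\mu_j$, $j\ge2$ | $(y-\mu)^j-\mu_j$ |
| quantile $q_\tau$ | $\tau-\mathbf 1\{y\le q_\tau\}$ |

Let $\rho(\theta,y)\in\mathbb R^m$ collect the residuals at the feature values $\theta$. Let $r$ be the highest moment order used, with $r=0$ for quantiles alone. If $\nu$ has a positive density and a finite $r$th moment, then $T(\nu)$ is the unique root of $\int\rho(\theta,y)\,d\nu(y)=0$.

A law on $\mathbb R^V$ is *regular* if it has a positive continuous density $p$ and
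$$x_S\mapsto\int(1+|x_a|^r)\,p(x)\,dx_{V\setminus S}$$
is finite and continuous whenever $a\notin S$. Nondegenerate Gaussian laws are regular, as are multivariate $t$ laws with more than $r$ degrees of freedom.

Write $T_{a\mid S}(x_S)$ for the features of $X_a$ given $X_S=x_S$. For one entry $t$ of $T$, write
$$a\perp_t b\mid C\quad\text{if } t_{a\mid C\cup\{b\}}\text{ does not depend on }x_b.$$
Conditional independence implies this relation, but the relation is not symmetric in $a$ and $b$. For the mean it is the null hypothesis of the projected covariance measure (Lundborg et al., 2024).

## 3 Methods

### 3.1 Restrictions on features

**Definition 1.** An *equation* on $\mathbb R^S$ consists of distinct points $x^1,\dots,x^N$ and a closed Lebesgue-null set $Z\subset\mathbb R^{mN}$. A function $h:\mathbb R^S\to\mathbb R^m$ satisfies it if $(h(x^1),\dots,h(x^N))\in Z$. A class of functions is *thin* if there are countably many equations such that each member satisfies at least one.

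Countable unions of thin classes are thin. For $S\ne\emptyset$, each of the following conditions defines a thin class.

- **Blindness.** Some feature ignores one of its arguments. Use two points.
- **Additivity.** Some feature is additive and $|S|\ge2$. Use the corners of a rectangle.
- **Parametric form.** Some feature lies in a family $\{h_\beta:\beta\in\mathbb R^d\}$ with each $\beta\mapsto h_\beta(x)$ locally Lipschitz. Use $d+1$ points, at which each closed ball of parameters has a compact null image.
- **A relation between features.** For example, the variance is a given continuous function of the mean. Use one point.

Smoothness and monotonicity do not define thin classes, since they force no equation on finitely many values.

A *catalogue* assigns a thin class $\mathcal F_{a,S}$, possibly empty, to each $a\notin S$. It may contain all the examples above at once. In our examples $\mathcal F_{a,\emptyset}$ is empty.

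For $I\subseteq V$ and functions $f=(f_v)_{v\in I}$, define
$$\mathcal M(G,I,f)=\{\text{regular laws that factorise over }G\text{ and have }T_{v\mid\mathrm{pa}(v)}=f_v\text{ for all }v\in I\}.$$
We assume this set is nonempty. Every other aspect of a mechanism is free to depend on the parents.

### 3.2 The algorithm

Call $a$ and $b$ *mutually flat* given $C$ if both $a\perp_t b\mid C$ and $b\perp_t a\mid C$.

**Algorithm 1.** The input is one feature $t$ and a catalogue. Neither $I$ nor $f$ is supplied.

1. Run the skeleton search of PC, deleting $a-b$ when the pair is mutually flat given the current conditioning set.
2. Orient each unshielded triple $a-w-b$ as a collider, unless $a$ and $b$ are mutually flat given some $C\ni w$ contained in the neighbours of $a$ or in the neighbours of $b$.
3. Call a set $S$ of neighbours of $a$ a *candidate* if any two non-adjacent members form a v-structure at $a$. A candidate *passes* if $T_{a\mid S}\in\mathcal F_{a,S}$. If some candidate passes, mark $a$. Take the union of its passing candidates as its parents, and its other neighbours as its children.
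4. Apply Meek's rules.

If $G$ has maximum degree $d\ge1$, the algorithm makes $|V|^{O(d)}$ queries.

## 4 Theoretical properties

### 4.1 Generic laws

Our exceptional sets are small in both a topological and a probabilistic sense. Give $\mathcal M=\mathcal M(G,I,f)$ the metric $\min\{1,\|\log p-\log p'\|_\infty\}$, under which it is complete (Appendix A).

A *direction at $v$* is a continuous, compactly supported function $\Delta(y,u)$ of $y=x_v$ and $u=x_{\mathrm{pa}(v)}$ such that, for all $u$,
$$\int\Delta(y,u)\,dy=0\qquad\text{and, if }v\in I,\qquad\int\rho(f_v(u),y)\,\Delta(y,u)\,dy=0.\tag{1}$$
For each $v$ and each cube $[-L,L]^{\mathrm{fa}(v)}$, $L\in\mathbb N$, choose a countable set that is uniformly dense among the directions supported in the cube. List all of these as $\Delta_1,\Delta_2,\dots$, located at nodes $v_1,v_2,\dots$.

Given $P\in\mathcal M$, choose $\epsilon_l>0$ with $\sum_l\epsilon_l\|\Delta_l/k_{v_l}\|_\infty\le1/2$. Let $\xi_l$ be independent, with Lebesgue densities on $[-\epsilon_l,\epsilon_l]$. The mechanisms
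$$k_v+\sum_{l:\,v_l=v}\xi_l\Delta_l$$
define a *random perturbation* $P^\xi\in\mathcal M$.

**Definition 2.** A property is *generic* in $\mathcal M$ if it fails only on a meagre set and holds almost surely for every random perturbation of every $P\in\mathcal M$.

The perturbations may be arbitrarily small, and they never alter $f$. In particular, $f$ may contain exact cancellations between paths.

**Lemma 1 (Anticausal features obey no equation).** Let $a\notin S$, and fix an equation on $\mathbb R^S$. Suppose that either

(i) $S$ contains a child $c$ of $a$, and the points of the equation have distinct restrictions to $S\cap\mathrm{fa}(c)$; or

(ii) $a\notin I$ and $S\subseteq\mathrm{pa}(a)$.

Then generically $T_{a\mid S}$ does not satisfy the equation.

The proof is in Appendix A. In case (i), changing the child's mechanism near one value of $x_c$ reweights the conditional law of $X_a$ at will. The child's own features can then be restored at other values of $x_c$.

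### 4.2 One feature finds every edge

**Theorem 1.** Let $G$, $I$ and $f$ be arbitrary, and let $t$ be any entry of $T$. Generically in $\mathcal M(G,I,f)$, steps 1 and 2 of Algorithm 1 return the skeleton and the v-structures of $G$.

*Proof.* Apply Lemma 1(i) to two points that differ only in $x_b$, with the equation stating that $t$ takes equal values there. Generically, for all $a,b,C$,
$$\text{if }C\cup\{b\}\text{ contains a child }c\text{ of }a\text{ with }b\in\mathrm{fa}(c),\text{ then }a\not\perp_t b\mid C.\tag{2}$$

Taking $c=b$ shows that no edge $a\to b$ is deleted. A non-adjacent pair is $d$-separated by the parents of one of its members. Those parents remain neighbours throughout the search, so the pair is deleted.

If an unshielded triple $a-w-b$ is a collider, then (2) with $c=w$ excludes mutual flatness given any $C\ni w$. If it is not a collider, the separating parent set contains $w$, and step 2 finds it. ∎

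The theorem applies even when $I=V$ and every $f_v$ is constant. In that case no edge of $G$ moves any listed feature of its child.

### 4.3 A restriction is worth exactly one intervention

**Theorem 2.** Fix any catalogue, and suppose that $f_v\in\mathcal F_{v,\mathrm{pa}(v)}$ for every $v\in I$.

(a) Generically in $\mathcal M(G,I,f)$, Algorithm 1 marks exactly the nodes of $I$ and returns $\mathcal E_I(G)$.

(b) Every $G'\sim_I G$ has $\mathcal M(G',I,f)=\mathcal M(G,I,f)$. Consequently, no function of the observational law that is generically correct in each of these models can orient an edge left undirected in $\mathcal E_I(G)$, except on a meagre set.

*Proof.* (a) By Theorem 1 we may assume that the skeleton and the v-structures are correct.

Suppose a candidate $S$ for $a$ contains a child of $a$. Let $c$ be the last such child in a topological order of $G$, and let $u\in S\setminus\{c\}$. The triple $(u,a,c)$ is not a v-structure, so $u$ and $c$ are adjacent. The vertex $u$ is either a parent of $a$ or an earlier child of $a$, so $u\to c$. Hence $S\subseteq\mathrm{fa}(c)$.

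Lemma 1(i) now applies to every equation on $\mathbb R^S$. Since $\mathcal F_{a,S}$ is covered by countably many equations, $S$ generically fails.

Thus every passing candidate lies in $\mathrm{pa}(a)$. If $a\notin I$, Lemma 1(ii) shows that generically none passes. If $a\in I$, then $\mathrm{pa}(a)$ is a candidate and passes. Step 3 therefore marks $I$ and correctly orients every edge incident to $I$. The DAGs consistent with this information are exactly the $G'\sim_I G$, so step 4 returns $\mathcal E_I(G)$.

(b) DAGs with the same skeleton and v-structures admit the same factorising laws (Verma and Pearl, 1990). The parents agree on $I$, so the constraints $T_{v\mid\mathrm{pa}(v)}=f_v$ also agree. An undirected edge of $\mathcal E_I(G)$ has opposite orientations in two such DAGs. Wherever a rule orients it, the rule errs for one of the two. Both error sets are meagre in the same complete metric space. ∎

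An edge $u\to v$ is *covered* if $\mathrm{pa}(v)=\mathrm{fa}(u)$. Choo et al. (2022) prove that $\mathcal E_I(G)=G$ exactly when $I$ contains an endpoint of every covered edge. This is therefore the exact condition for identifying the whole DAG.

**Corollary 1.** The following hold generically in the corresponding models.

(a) **Quantile grids.** Let $T$ consist of the quantiles on a nonempty finite grid. Let $I$ be the set of nodes with a parent that leaves one of these quantiles unchanged. The blindness catalogue yields $\mathcal E_I(G)$. Thus the skeleton and v-structures do not depend on the grid, which affects only the further orientations.

(b) **Additive means.** If all conditional means given parents are additive, every edge incident to a node with at least two parents is oriented.

(c) **One restricted feature.** The whole DAG is identified if every non-root node has a conditional mean or a conditional quantile in a catalogued parametric family, or has constant conditional variance. Different nodes may satisfy different conditions.

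Each part is Theorem 2 applied to the examples of Section 3.1.

### 4.4 Separation for mean independence

We now allow mixed types and drop regularity. Each $X_v$ takes values in $\mathbb R$ or in a finite set, and densities refer to Lebesgue or counting measure. Fix real functions $\phi_v$, none almost everywhere constant. The feature of $v$ is the mean of $\phi_v(X_v)$. This covers ordinary means, class probabilities and tail probabilities. Write $a\perp_\phi b\mid C$ if $\mathbb E[\phi_a(X_a)\mid X_b,X_C]$ is almost surely a function of $X_C$.

A *typed DAG* is a DAG with a set $\mathrm{mp}(v)\subseteq\mathrm{pa}(v)$ of *mean parents* at each node. Edges from the other parents are *blind*. Binary nodes have no blind parents, since their mean determines their law.

Let $\mathcal K$ be the set of families of mechanisms for which each $\int\phi_v k_v$ depends only on $x_{\mathrm{mp}(v)}$. For a node $a$, let $\bar a$ be a new childless vertex with parents $\mathrm{mp}(a)$.

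**Definition 3.** The node $a$ is *mean-separated* from $b$ given $C$ if either

(i) $a$ and $b$ are $d$-separated given $C$; or

(ii) $a\notin\mathrm{An}(C\cup\{b\})$, and $\bar a$ and $b$ are $d$-separated given $C$.

A law is *mean-faithful* if its relations $a\perp_\phi b\mid C$ are exactly the mean-separations, and its conditional independences are exactly the $d$-separations.

**Theorem 3.** (a) Mean-separation implies $a\perp_\phi b\mid C$ for every law from $\mathcal K$ with finite means.

(b) There is $k^*\in\mathcal K$ with the following property. Take any $k\in\mathcal K$ for which the mechanisms $(1-s)k_v+sk_v^*$ give finite means. Then their law is mean-faithful for all but finitely many $s\in[0,1]$.

The proof is in Appendix B. The moment condition is automatic for bounded $\phi_v$.

**Corollary 2 (Mixed types).** For a mean-faithful law, Algorithm 1 with this feature and the blindness catalogue returns $\mathcal E_I(G)$, where $I=\{v:\mathrm{mp}(v)\ne\mathrm{pa}(v)\}$.

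*Proof.* Under the hypothesis of (2), $a$ is $d$-connected to $b$ given $C$ and lies in $\mathrm{An}(C\cup\{b\})$. So (2) holds, and steps 1 and 2 are correct. A candidate containing a child of $a$ lies in $\mathrm{fa}(c)$ for one such child $c$, so it fails by (2). If $a\notin I$, every parent of $a$ is adjacent to both $a$ and $\bar a$, so no subset of the parents passes. The proof of Theorem 2(a) now applies. ∎

### 4.5 Hidden variables

Let only $O\subseteq V$ be observed. Theorem 3 still determines the observed independences.

For $a\in O$, call $(b,C)$ *extra* if $C\cup\{b\}\subseteq O\setminus\{a\}$ and, given $C$, the node $a$ is mean-separated from $b$ but not $d$-separated from it. Let $N_a$ be the union of the sets $C\cup\{b\}$ over all extra pairs. This set is determined by the observed independences. By Definition 3, it contains no descendant of $a$.

**Theorem 4.** (a) An observed node $w$ lies in $N_a$ if and only if, for some $b\in O\setminus\{a\}$, the pair
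$$\bigl(b,\ (O\cap\mathrm{An}(\{\bar a,w,b\}))\setminus\{b\}\bigr)\tag{3}$$
is extra.

(b) Two typed DAGs, with possibly different hidden nodes, have the same $d$-separations and mean-separations over $O$ if and only if

1. they have the same $d$-separations over $O$;
2. they have the same set $N_a$ for every $a\in O$; and
3. they have the same $d$-separations over $N_a\cup\{\bar a\}$ for every $a\in O$.

(c) This equivalence can be decided in polynomial time.

The proof is in Appendix C.

## 5 Examples

**A common volatility factor.** Let $U,\varepsilon_1,\varepsilon_2$ be independent standard normal variables. Set $X=s(U)\varepsilon_1$ and $Y=s(U)\varepsilon_2$, with $s$ strictly increasing and valued in $[1,2]$.

Every default GFCM product contains a mean residual. Since $\mathbb E[X\mid Y]=\mathbb E[Y\mid X]=0$, all products for $(X,Y)$ given $\emptyset$ have mean zero, whatever the grid. Now let $Z$ be empty or equal to $Y$. The product of the mean residual of $U$ and the scale residual of $X$ has mean
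$$\mathbb E|\varepsilon_1|\cdot\mathbb E\,\mathrm{Cov}(U,s(U)\mid Z)>0.$$
The same holds with $X$ and $Y$ exchanged. PC therefore keeps both true edges and records the empty separating set for $X$ and $Y$. The displayed covariance also shows that the mean of $U$ responds to each child. The population outputs are as follows.

| Procedure | Output |
|---|---|
| PC with full conditional independence | $X-U-Y$ |
| PC with default GFCM | $X\to U\leftarrow Y$ |
| Algorithm 1 with the mean and the blindness catalogue | $X\leftarrow U\to Y$ |

This does not contradict the consistency theorem of Averin et al., because $\Phi$-faithfulness fails here. It fails for every fork with two mean-blind edges, and the example shows that the failure can reverse both arrows.

**Dense graphs.** The CPDAG of a complete DAG has no directed edge. Suppose each edge is blind independently with probability $\eta>0$. An edge can remain undirected in $\mathcal E_I(G)$ only if its head has no blind parent. The expected number of undirected edges is therefore at most $\sum_{j\ge1}j(1-\eta)^j=(1-\eta)/\eta^2$, however many nodes there are.

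**A causal effect without conditional independences.** Take the edge $W\to Y$, which is not blind, and blind edges from $X$ to both $W$ and $Y$. A mean-faithful law has no conditional independence, so FCI orients nothing.

Consider any typed DAG, with arbitrary hidden nodes, that is equivalent in the sense of Theorem 4. The extra statements $W\perp_\phi X$ and $Y\perp_\phi X\mid W$ force $W\notin\mathrm{An}(X)$ and $Y\notin\mathrm{An}(\{X,W\})$. They also force $W$ to $d$-separate $X$ from $\bar Y$.

Some collider-free path joins $X$ and $W$, and it must point into $W$. An open back-door path from $W$ to $\bar Y$ would extend it to a walk from $X$ to $\bar Y$ that is open given $W$. So there is no such back-door path. Since $\bar Y$ carries the conditional mean of $\phi_Y(Y)$ given its parents, every equivalent model has
$$\mathbb E[\phi_Y(Y)\mid\mathrm{do}(W=w)]=\mathbb E[\phi_Y(Y)\mid W=w].$$
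This is the pattern of Cooper (1997), with a blind edge replacing his background knowledge.

## 6 Related Work

Identification beyond the CPDAG usually restricts the whole conditional law; Ni (2026) gives a review. Examples are linear non-Gaussian models (Shimizu et al., 2006), additive noise (Peters et al., 2014), heteroscedastic noise models (Immer et al., 2023; Chikahara, 2026; Xia et al., 2026) and restrictions on the entire quantile process (Chen et al., 2025). Park and Raskutti (2018) use quadratic variance functions.

The closest result without independent noise is that of Mesters et al. (2026). They use the asymmetry of mean independence to identify linear models generically, and they need only pairwise moment conditions. Their means are linear at every node. Theorem 2 allows any thin restriction, on means, scales or quantiles, at an arbitrary unknown subset of nodes, and it gives the exact identified class.

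Partial identification of a similar shape is known within special families. Edges at non-Gaussian nodes are oriented in linear models (Hoyer et al., 2008). Parents are identified at nodes that share an error variance in linear Gaussian models (Wu and Drton, 2023). Nonlinear edges are oriented in partially linear Gaussian models (Rothenhäusler et al., 2018).

That anticausal conditionals are sensitive to other mechanisms is an instance of the principle of independent mechanisms (Janzing and Schölkopf, 2010). Condition (2) is a one-sided relative of the adjacency and orientation faithfulness of Ramsey et al. (2006). The proof of Theorem 3 adapts the tree construction of Geiger and Pearl (1990), the polynomial argument of Meek (1995b), and the mixing of mechanisms used by Boeken et al. (2024). These three works treat ordinary conditional independence.

## 7 Discussion

A feature that ignores a parent has been treated as a defect of the test. Generically it costs no edge and orients every edge at the affected node. Pooling the two directions of a query discards this information.

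Lemma 1 also bears on implementation. Additive causal means do not make the other regressions additive. Generically, $\mathbb E[X_a\mid X_S]$ is non-additive once $S$ contains a child of $a$ and another parent of that child. The queries therefore need flexible regressions.

**Limitations.**

- The results concern exact equations and population laws. Consistent tests of the finitely many queries give a consistent algorithm, but we prove no uniform rate, and reverse signals can be weak.
- Genericity refers to the stated models. It says nothing about subfamilies that are themselves exceptional, such as linear Gaussian laws. Our theorems complement those for independent noise and do not imply them.
- Theorems 1 and 2 assume continuous variables, all observed. Mixed types and hidden variables are treated only for features that are expectations.
- With hidden variables we characterise equivalence, but we do not give a complete set of orientation rules.

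## Appendix

## A Proof of Lemma 1

**The model.** For a regular law, Scheffé's lemma makes $x_S\mapsto(1+|x_a|^r)p(\cdot,x_S)$ continuous into $L^1$. Hence marginal densities and conditional features are continuous. Regularity is also preserved when $p$ is multiplied by a positive, bounded, continuous function.

A Cauchy sequence in $\mathcal M$ converges to such a multiple of one of its terms. Its mechanisms and features converge pointwise, so $\mathcal M$ is complete.

In a random perturbation, each mechanism is multiplied by a continuous function with values in $[1/2,3/2]$. By (1) and dominated convergence, it still integrates to one and retains its prescribed features. So $P^\xi\in\mathcal M$.

Let $F(P)=(T_{a\mid S}(x^j))_{j\le N}$, a continuous map from $\mathcal M$ to $\mathbb R^{mN}$. We show that its derivatives along directions span $\mathbb R^{mN}$ at every $P$.

**Derivatives.** Perturb $P$ along finitely many directions with coefficients $\xi$. The new density $p_\xi$ is $p$ times a polynomial in $\xi$ with bounded continuous coefficients. With $p_\xi(y,x^j)$ denoting the density of $(X_a,X_S)$, the map
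$$(\theta,\xi)\mapsto\int\rho(\theta,y)\,p_\xi(y,x^j)\,dy$$
is $C^1$. Its $\theta$-derivative is triangular, with nonzero diagonal entries $-p_\xi(x^j)$ or $-p_\xi(q_\tau,x^j)$.

By the implicit function theorem, $F$ is $C^1$ in $\xi$. Let $\theta^j=T_{a\mid S}(x^j)$, and let $\dot p$ be the derivative of the density along one direction. The derivative of the $j$th block of $F$ is a fixed invertible matrix times
$$\int\rho(\theta^j,y)\,\dot p(y,x^j)\,dy.\tag{4}$$

**Independence of residuals.** Let $\theta$ be the feature vector of a positive density. Then $1,\rho_1(\theta,\cdot),\dots,\rho_m(\theta,\cdot)$ are linearly independent modulo null sets. Indeed, in a vanishing combination the distinct jumps eliminate the quantile terms, and the kink then eliminates the absolute deviation. The remaining polynomials have distinct degrees. So, for any finite $Y\subset\mathbb R$,
$$\Bigl\{\int(1,\rho(\theta,y))\,\psi(y)\,dy:\ \psi\in C_c(\mathbb R\setminus Y)\Bigr\}=\mathbb R^{m+1}.\tag{5}$$

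**Case (i).** Fix $j$. Put $A=S\cap\mathrm{pa}(c)$, $R=\mathrm{pa}(c)\setminus(S\cup\{a\})$ and $Y=\{x_c^1,\dots,x_c^N\}$. Choose continuous compactly supported functions as follows:

- $\psi(x_a)$ is arbitrary;
- $\beta(x_A)$ equals one at $x_A^j$ and zero at every $x_A^i\ne x_A^j$;
- $\chi(x_R)$ is nonnegative and not identically zero.

A function of no variables is taken to be one. Let $K\subset\mathbb R^{\mathrm{pa}(c)}$ be the support of $\psi\beta\chi$.

We construct a continuous compactly supported $g(y,u)$ that, for $u\in K$, satisfies (1) at $c$, equals one at $y=x_c^j$, and vanishes at the other points of $Y$. Start with a bump $g_0(y)$ having these values on $Y$. If $c\notin I$, subtract a function in $C_c(\mathbb R\setminus Y)$ with the same integral.

If $c\in I$, fix $u_0\in K$. By (5), there are $m+1$ functions in $C_c(\mathbb R\setminus Y)$ whose integrals against $(1,\rho(f_c(u),\cdot))$ form an invertible matrix at $u_0$. By continuity the matrix is invertible near $u_0$. There, subtract from $g_0$ the unique combination that cancels its integrals. The required properties are affine in $g$, so a finite partition of unity over $K$ patches these local solutions.

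Now $\Delta=g\psi\beta\chi$ is a direction at $c$. For $i\ne j$, the point $x^i$ differs from $x^j$ at $c$ or on $A$, so $\Delta$ vanishes when $x_S=x^i$. At $x^j$,
$$\dot p(x_a,x^j)=\psi(x_a)\,\omega(x_a),\qquad\omega(x_a)=\int\chi(x_R)\,\frac{p(x)}{k_c(x_c\mid x_{\mathrm{pa}(c)})}\bigg|_{x_S=x^j}dx_{V\setminus(S\cup\{a\})}.$$
The function $\omega$ is positive, locally bounded and independent of $\psi$. By independence of the residuals, (4) ranges over $\mathbb R^m$ as $\psi$ varies. Thus each block of $F$ can be moved freely while the others stay fixed.

**Case (ii).** Take $\Delta=\psi(x_a)\beta(x_S)\chi(x_{\mathrm{pa}(a)\setminus S})$, where $\int\psi=0$, $\beta(x^i)=\mathbf 1\{i=j\}$ and $\chi$ is as above. This is a direction at $a$. The function $\dot p(\cdot,x^i)$ vanishes for $i\ne j$ and is a fixed positive multiple of $\psi$ for $i=j$. By (5), the vector (4) again ranges over $\mathbb R^m$.

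**Conclusion.** Among directions supported in a fixed cube, (4) is continuous in the uniform norm. So at every $P$, some $mN$ of the listed directions $\Delta_l$ have linearly independent derivatives.

By the inverse function theorem, the image under $F$ of any neighbourhood of $P$ has interior. The null set $Z$ has none. Hence the closed set $F^{-1}(Z)$ is nowhere dense.

For a random perturbation, fix a set $J$ of $mN$ indices. Consider the event that $F(P^\xi)\in Z$ and $\partial F/\partial\xi_J$ is invertible. With the other coefficients fixed, $\xi_J\mapsto F(P^\xi)$ is a local $C^1$ diffeomorphism at each point of this event. So the corresponding set of $\xi_J$ is Lebesgue-null, and the event has probability zero by Fubini's theorem. The countably many choices of $J$ cover $\{F(P^\xi)\in Z\}$. ∎

## B Proof of Theorem 3

**Soundness.** Case (i) of Definition 3 gives conditional independence. In case (ii), set $X_{\bar a}=\mathbb E[\phi_a(X_a)\mid X_{\mathrm{pa}(a)}]$, a function of $X_{\mathrm{mp}(a)}$. The enlarged law is Markov to the enlarged graph. No node of $C\cup\{b\}$ descends from $a$, so
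$$\mathbb E[\phi_a(X_a)\mid X_b,X_C]=\mathbb E[X_{\bar a}\mid X_b,X_C]=\mathbb E[X_{\bar a}\mid X_C].$$

**Reduction to a tree.** Between two $d$-connected vertices, take an open path with the fewest colliders. Give each collider a *tail*, a directed path ending at its first vertex in $C$. We claim that the tails are disjoint and meet the path only at their own colliders.

Suppose the tail of $c$ first returns to the path at $z$. Replace the segment between $c$ and $z$ by that part of the tail. The new path is open, and $c$ is no longer a collider. If $z$ newly becomes a collider, the deleted segment contained another collider, since otherwise it would run from $z$ to $c$ and close a directed cycle. So the number of colliders falls, a contradiction.

If two tails meet off the path, reroute through the first vertex of one that lies on the other. This replaces at least two colliders by one, again a contradiction.

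Now suppose $a$ is not mean-separated from $b$ given $C$. We obtain a tree $H$, made of an open path from $a$ to $b$ and its tails, of one of two types.

- **Type A.** The first edge leaves $a$, or enters $a$ from a mean parent.
- **Type B.** The first edge is a blind edge into $a$. In addition, $a$ has its own tail to a node $d_0\in C$, meeting the rest of the tree only at $a$.

If $a\notin\mathrm{An}(C\cup\{b\})$, then $\bar a$ is $d$-connected to $b$. The resulting tree lies in $\mathrm{An}(C\cup\{\bar a,b\})$, so it avoids $a$. Replacing $\bar a$ by $a$ gives type A.

Otherwise add a new root $e\to a$, which is $d$-connected to $b$ given $C$. To see this when $a\in\mathrm{An}(C)$, walk from $e$ through $a$ down to $C$, return to $a$, and follow an open walk to $b$. When $a\notin\mathrm{An}(C)$, follow a directed path from $a$ to $b$.

Take the tree for $e$ and $b$, and delete $e$. If the remaining path leaves $a$ along an outgoing edge, this is type A. If it starts with a blind edge into $a$, it is type B. If it starts with an edge from a mean parent, discard the tail of $a$ to obtain type A.

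**Building blocks.** For each $v$, choose a density $\pi_v$ under which $\phi_v$ is bounded and nonconstant. For a finite state space, make it uniform on three points, or on two if $v$ is binary. Let $\tilde\phi_v$ be $\phi_v$ centred under $\pi_v$.

Choose a nonzero $g_v$ with $|g_v|\le1/2$ and mean zero under $\pi_v$. If $v$ is not binary, require also that $g_v$ be orthogonal to $\phi_v$ and that $\tilde\phi_vg_v$ be nonzero.

On $\mathbb R$ this is possible because the bounded functions supported on $\{\tilde\phi_v\ne0\}$ form an infinite-dimensional space. On three points, a nonzero $g_v$ orthogonal to $1$ and $\phi_v$ exists. Both $g_v$ and $\tilde\phi_v$ vanish at no more than one point, so their product is nonzero.

**Type A.** Replace $g_a$ by a small nonzero multiple of $\tilde\phi_a$. Give each node with a parent in $H$ the mechanism
$$k_v=\pi_v(x_v)\Bigl\{1+g_v(x_v)\prod_{u\in\mathrm{pa}_H(v)}g_u(x_u)\Bigr\},$$
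and give every other node the mechanism $\pi_v$. This family lies in $\mathcal K$. Non-binary nodes other than $a$ have constant conditional mean, binary nodes have no blind parents, and no blind edge of $H$ enters $a$.

Let $D\subseteq C$ be the set of ends of tails. Each node of $D\cup\{a,b\}$ occurs in exactly one bracket. Every other node of $H$ lies outside $C$ and occurs in exactly two.

Expand the product of the brackets and integrate out these other nodes. A term vanishes if it uses exactly one of the two occurrences of such a node. As $H$ is connected, only the empty product and the full product survive. Relative to the product of the $\pi_v$, the density of $(X_a,X_b,X_C)$ is therefore
$$1+g_aU,\qquad U=\kappa\,g_b\prod_{d\in D}g_d,\qquad\kappa>0.\tag{6}$$
The conditional mean of $\tilde\phi_a$ is $U\,\mathbb E_{\pi_a}[\tilde\phi_ag_a]$. It depends on $x_b$ with positive probability.

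With the original $g_a$, the same construction lies in $\mathcal K$ whatever the first edge is. Then (6) shows that every $d$-connection can be realised as a conditional dependence.

**Type B.** Keep the original $g_a$. In the bracket of the child of $a$ on its tail, replace $g_a$ by $h=\delta\tilde\phi_ag_a$, with $\delta>0$ small. This function has mean zero.

Applying the expansion on each side of $a$ gives the density $(1+g_aU)(1+hW)$, where $W=\kappa'g_{d_0}$ and $\kappa'>0$. With expectations taken under $\pi_a$, the conditional mean of $\tilde\phi_a$ is
$$\frac{W\{\mathbb E[\tilde\phi_ah]+U\,\mathbb E[\tilde\phi_ag_ah]\}}{1+UW\,\mathbb E[g_ah]}.$$
This is injective in $U$ unless
$$W\bigl\{\mathbb E[\tilde\phi_ag_ah]-W\,\mathbb E[\tilde\phi_ah]\,\mathbb E[g_ah]\bigr\}=0.$$
Since $\mathbb E[\tilde\phi_ag_ah]=\delta\,\mathbb E[\tilde\phi_a^2g_a^2]>0$, this equation has at most one nonzero root in $W$. But $W$ takes both signs with positive probability. So the conditional mean again depends on $x_b$.

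**Mixing.** For the mechanisms $(1-s)k_v+sk'_v$, let $Z_s(x_b,x_C)$ be the marginal density and let $M_s(x_b,x_C)=\int\phi_a(x_a)\,p_s(x_a,x_b,x_C)\,dx_a$. The relation $a\perp_\phi b\mid C$ is equivalent to
$$M_s(x_b,x_C)Z_s(x_b',x_C)-M_s(x_b',x_C)Z_s(x_b,x_C)=0\quad\text{almost everywhere}.$$
The left side is a polynomial in $s$ of degree at most $2|V|$. If it vanishes almost everywhere for $2|V|+1$ values of $s$, it does so for all $s$. The same applies to the identity $p_s(x_a,x_b,x_C)p_s(x_C)=p_s(x_a,x_C)p_s(x_b,x_C)$.

Hence a statement violated at either endpoint is violated for all but finitely many $s$. The set $\mathcal K$ is convex, and there are finitely many statements. Mixing their witnesses one at a time gives a $k^*\in\mathcal K$ that violates every non-implied statement. Statements about single nodes $a,b$ suffice, because $d$-connected sets contain a $d$-connected pair. Applying the polynomial argument to $k$ and $k^*$ proves (b). ∎

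## C Proof of Theorem 4

**Part (a).** Sufficiency is immediate, since $w$ occurs in the pair (3). For necessity, let $(b,C)$ be extra with $w\in S=C\cup\{b\}$. Put
$$A=\mathrm{An}(S\cup\{\bar a\}),\qquad A_0=\mathrm{An}(\{w,\bar a\}).$$
Then $a\notin A$. Delete $C$ from the moral graph of $A$, and let $B$ be the component of $b$. By Definition 3, $\bar a\notin B$.

Take an open path from $a$ to $b$ given $C$, and count $b$ as a non-collider. Since $a\notin\mathrm{An}(S)$, the path starts against the arrows. It continues this way until its first fork or until $b$, and from there it lies in $\mathrm{An}(S)$. So the path consists of a collider-free stretch outside $A$ followed by a stretch inside $A$.

All its non-colliders in $A$ belong to $B$. Indeed, they avoid $C$, and consecutive ones are adjacent or share a child in $A$.

Let $z$ be the first vertex of the path in $A$ that is either an observed non-collider or a collider outside $A_0$. In the first case put $b^*=z$. In the second, follow a directed path from $z$ to $C$ and let $b^*$ be its first observed vertex, possibly $z$ itself. Call the resulting walk from $a$ to $b^*$ the *route*. Set
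$$A^*=\mathrm{An}(\{\bar a,w,b^*\})\subseteq A,\qquad C^*=(O\cap A^*)\setminus\{b^*\}.$$
We show that $(b^*,C^*)$ is extra. Note that $a\notin A^*$, and that $A^*=\mathrm{An}(C^*\cup\{\bar a,b^*\})$.

*The node $a$ is $d$-connected to $b^*$ given $C^*$.* The colliders of the route lie in $A_0$, so they are ancestors of $a$ or $w$. Hence the route lies in $\mathrm{An}(C^*\cup\{a,b^*\})$. Its interior non-colliders are hidden or outside $A$, so they avoid $C^*$. Skipping the colliders joins $a$ to $b^*$ in the moral graph while avoiding $C^*$.

*The node $\bar a$ is $d$-separated from $b^*$ given $C^*$.* Otherwise the moral graph of $A^*$ contains a path $\gamma$ from $\bar a$ to $b^*$ whose interior vertices are hidden. This is also a path in the moral graph of $A$. If $z$ is a non-collider, then $b^*\in B$, so $\bar a\in B$, a contradiction.

Suppose $z$ is a collider. Then $b^*\notin A_0$, so $b^*$ has no child in $A^*$. The vertex $y$ preceding $b^*$ on $\gamma$ is therefore a parent of $b^*$. It is hidden, because $\bar a$ has no children.

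The predecessor of $z$ on the original path is a non-collider in $A$, so it lies in $B$. It is hidden by the choice of $z$. From there the route passes through hidden vertices of $A$ until it reaches $b^*$. Thus $b^*$ has a hidden parent $y'\in B$.

The vertices $y$ and $y'$ are equal or adjacent in the moral graph of $A$. Again $\bar a\in B$, a contradiction. This proves (a).

**Part (b).** We use two facts.

First, suppose $C\cup\{b\}$ contains no descendant of $a$. Then $a$ is mean-separated from $b$ given $C$ exactly when $\bar a$ is $d$-separated from $b$ given $C$. The reason is that an open walk from $\bar a$ yields an open walk from $a$, so case (i) of Definition 3 implies case (ii).

Second, $u$ and $v$ are $d$-connected given $C\cup\{\bar a\}$ exactly when, given $C$, they are $d$-connected to each other or are both $d$-connected to $\bar a$. For one direction, cut an open walk at its first and last visits to $\bar a$, if there are any. For the other, note that a walk open given $C$ cannot have the childless vertex $\bar a$ in its interior, and that two walks into $\bar a$ join at a collider.

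Suppose the two typed DAGs have the same separations of both kinds. Conditions 1 and 2 follow from the definitions. In both graphs, $N_a$ contains no descendant of $a$. By the first fact, they agree on $d$-separations over $N_a\cup\{\bar a\}$ that have $\bar a$ as an endpoint. By the second fact and condition 1, they also agree when $\bar a$ is conditioned on. This gives condition 3.

Conversely, assume conditions 1–3. A mean-separation in one graph is either a $d$-separation or an extra pair. A $d$-separation transfers by condition 1. An extra pair lies in $N_a$, so it transfers by conditions 2 and 3 and the first fact.

**Part (c).** By (a), all the sets $N_a$ are found with $O(|O|^3)$ ancestor and $d$-separation computations. Conditions 1 and 3 are $|O|+1$ comparisons of marginal $d$-separation relations. Each such relation is represented by a maximal ancestral graph that can be computed in polynomial time (Richardson and Spirtes, 2002). Markov equivalence of maximal ancestral graphs is decidable in polynomial time (Ali et al., 2009). ∎
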